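# HOW FAR THE PARAMETERS MAY VARY IN THE PROXIMAL POINT ALGORITHM FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point algorithm of Sun, Sampaio and Candido for $f=g-h$ allows any parameters $c_k\ge a>0$. We determine how much of this freedom is safe when $f$ is convex and attains its minimum and $h$ is differentiable. For a nondecreasing sequence $b_k$, the bounds $a\le c_k\le b_k$ guarantee $f(x_k)\to\min f$ if and only if $\sum 1/(k\sqrt{b_k})=\infty$. When the series converges, there is a counterexample in the plane with $c_k\to\infty$. For a prescribed bounded parameter sequence, a dimension-free bound on the iterates holds if and only if $\sum(c_k-\hat c_k)^2/k<\infty$ for some sequence $\hat c_k$ of bounded variation. The same condition characterizes a dimension-free $O(1/k)$ rate. Every nonconstant periodic parameter sequence produces unbounded iterates on some problem in the plane.

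*Key words:* DC function, Proximal point algorithm, Variable parameters, Lower bounds, Convex interpolation.

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x),\qquad f=g-h, \tag{1.1}$$

where $g,h:R^n\to R$ are convex. Sun, Sampaio and Candido [14] proposed the iteration

$$x_{k+1}=(I+c_k\partial g)^{-1}(x_k+c_kw_k),\qquad w_k\in\partial h(x_k), \tag{1.2}$$

with arbitrary parameters $c_k\ge a>0$. They proved that $f(x_k)$ decreases and, under boundedness assumptions, that cluster points are critical. The choice of $c_k$ was left for later work [14, Section 2, Remark 4].

When $h=0$, a lower bound on $c_k$ is all that is needed. If a minimizer exists, the iterates converge and $f(x_k)-\min f=O(1/k)$ (see [12], [8]). We ask what remains of this when $h\ne0$. To separate the effect of the parameters from that of nonconvexity, we consider the most favourable problems.

**Definition 1.1.** A pair $(g,h)$ of finite convex functions is *admissible* if $h$ is differentiable and $f=g-h$ is convex and attains its minimum.

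For such a pair, (1.2) is a Bregman proximal step on $f$ with kernel $h+\|\cdot\|^2/(2c_k)$. This view of DC algorithms is developed by Faust, Fawzi and Saunderson [7]. For constant $c_k$, the analysis of Chen and Teboulle [3] gives bounded iterates and the rate $O(1/k)$. The closest results for varying kernels are those of Combettes and Vũ [4] and Nguyen [11], which require the relative increases of the kernels to be summable. For bounded parameters and unrestricted $h$, this means

$$\sum_k|c_{k+1}-c_k|<\infty. \tag{1.3}$$

The tight worst-case bounds for DC algorithms in [1] and [13] concern stationarity measures and do not address this question.

We obtain three results on admissible pairs.

1. **Unbounded parameters** (Theorem 5.1). Let $b_k\ge a$ be nondecreasing. The bounds $a\le c_k\le b_k$ guarantee $f(x_k)\to\min f$ exactly when $\sum_{k\ge1}1/(k\sqrt{b_k})=\infty$. Thus $c_k=O(\log^2k)$ is safe, and $c_k=O(\log^{2+\epsilon}k)$ is not. Failure occurs in $R^2$ even with $c_k\to\infty$, the condition associated with superlinear convergence of the classical method [12].

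2. **Bounded parameters** (Theorem 6.2). We replace (1.3) by a much weaker condition. It is necessary and sufficient for bounds that are uniform over all admissible pairs in all dimensions.

3. **Periodic parameters** (Theorem 7.1). Every nonconstant periodic sequence sends the iterates to infinity for some pair in $R^2$. So the boundedness assumed in [14, Theorem 3.2] does not follow from convexity of $f$ and existence of a minimizer. For two-valued periodic sequences we also find the exact worst-case order of convergence.

Our examples prescribe the iterates first and interpolate convex functions afterwards. This idea comes from performance estimation [15], [6] and from the planar counterexamples of Bolte and Pauwels [2].

Section 2 states the algorithm and two lemmas, and Section 3 gives an upper estimate for arbitrary parameters. Section 4 constructs trajectories in the plane. Sections 5 and 6 treat unbounded and bounded parameters, and Section 7 gives two applications.

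## 2. The Algorithm and Two Lemmas

Throughout, $(g,h)$ is admissible, $c_k\ge a>0$ and $\lambda_k=1/c_k$.

**Algorithm 2.1** ([14, Algorithm 2.3]).

*Step 1.* Choose $x_0$ and put $k=0$.

*Step 2.* Put $w_k=\nabla h(x_k)$ and $x_{k+1}=(I+c_k\partial g)^{-1}(x_k+c_kw_k)$.

*Step 3.* Increase $k$ by one and go to Step 2.

Write $d_k=x_{k+1}-x_k$. Since $\partial g=\partial f+\nabla h$, Step 2 is equivalent to

$$w_{k+1}-w_k=-p_{k+1}-\lambda_kd_k\quad\text{for some }p_{k+1}\in\partial f(x_{k+1}). \tag{2.1}$$

For a minimizer $x^*$ of $f$, put

$$z_k=x_k-x^*,\qquad F_k=f(x_k)-f(x^*),\qquad D_k=h(x^*)-h(x_k)+\langle w_k,z_k\rangle\ge0 .$$

The first lemma records the descent inequality of [14] and the three-point inequality of [3].

**Lemma 2.2.** *For all $k$,*

$$F_{k+1}\le F_k-\lambda_k\|d_k\|^2,\qquad D_{k+1}\le D_k-F_{k+1}-\lambda_k\langle d_k,z_{k+1}\rangle. \tag{2.2}$$

*Proof.* By (2.1) and monotonicity of $\nabla h$, we have $F_k-F_{k+1}\ge-\langle p_{k+1},d_k\rangle\ge\lambda_k\|d_k\|^2$. Also,

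$$D_{k+1}-D_k=\langle w_{k+1}-w_k,z_{k+1}\rangle-[h(x_{k+1})-h(x_k)-\langle w_k,d_k\rangle].$$

The bracket is nonnegative. Now use (2.1) and $\langle p_{k+1},z_{k+1}\rangle\ge F_{k+1}$. ∎

The second lemma will produce $h$ in our examples. It uses the standard regularized maximum (see [5, Chapter I]).

**Lemma 2.3.** *Let $\{\ell_i\}$ be a finite or countable family of affine functions, and let $\{x_i\}$ be points with the same index set. In the infinite case, assume $\ell_i\to-\infty$ uniformly on bounded sets. Suppose that*

$$\inf_{j\ne i}\,[\ell_j(x_j)-\ell_i(x_j)]>0\quad\text{for every }i. \tag{2.3}$$

*Then there is a convex $h\in C^\infty(R^n)$ that coincides with $\ell_j$ near $x_j$ for every $j$.*

*Proof.* For fixed $j$, the infimum of the same differences over $i\ne j$ is also positive, since they are finitely many or tend to $+\infty$. Hence we can choose $\gamma_i\in(0,1]$ with $\ell_j(x_j)-\ell_i(x_j)>\gamma_i+\gamma_j$ for all $i\neq j$.

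Let $U_i$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$, and put

$$h(x)=\mathbb E\max_i\,[\ell_i(x)+\gamma_iU_i].$$

On a bounded set only finitely many indices can attain the maximum. There $h$ is a mollified maximum composed with an affine map, so it is finite, convex and smooth. Near $x_j$ the index $j$ always attains the maximum, and so $h=\ell_j$. ∎

**Remarks.**

1. We omit the stopping test of [14]. If $x_{k+1}=x_k$, this point is a minimizer and the sequence stays there.

2. No choice of parameters fails on the line. For $n=1$, the inequalities $p_{k+1}d_k\le-\lambda_kd_k^2$ and $p_{k+1}z_{k+1}\ge0$ give $d_kz_{k+1}\le0$. Hence $2|d_kz_{k+1}|\le z_k^2-z_{k+1}^2$. So $|z_k|\le|z_0|$, and summing (2.2) gives $kF_k\le D_0+z_0^2/(2a)$. Our planar examples therefore have the least possible dimension.

## 3. Convergence for Varying Parameters

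We compare $\lambda_k$ with a reference sequence $\mu_k$. The mismatch is absorbed by giving the function value a larger weight.

**Theorem 3.1.** *For any positive sequence $\{\mu_k\}$, define*

$$\kappa_k=\frac{(\lambda_k-\mu_k)^2}{2\lambda_k\mu_k},\qquad t_0=1,\quad t_{k+1}=t_k+1+\kappa_k,\qquad E_k=t_kF_k+D_k+\frac{\mu_k}{2}\|z_k\|^2 .$$

*Then*

$$E_{k+1}\le\max\Big\{1,\frac{\mu_{k+1}}{\mu_k}\Big\}\Big(1+\frac{\kappa_k}{t_k}\Big)E_k. \tag{3.1}$$

*If $\{\mu_k\}$ is nonincreasing, then*

$$F_k+\frac{\mu_k}{2t_k}\|z_k\|^2\le E_0\exp\Big(-\sum_{j=1}^k\frac1{t_j}\Big). \tag{3.2}$$

*Proof.* Let $E'$ be $E_{k+1}$ with $\mu_{k+1}$ replaced by $\mu_k$. Lemma 2.2 gives

$$E'-E_k\le\kappa_kF_k+(\mu_k-\lambda_k)\langle d_k,z_k\rangle-\Big[(t_k+1+\kappa_k)\lambda_k-\frac{\mu_k}2\Big]\|d_k\|^2 .$$

Since

$$1+\kappa_k=\frac12\Big(\frac{\lambda_k}{\mu_k}+\frac{\mu_k}{\lambda_k}\Big), \tag{3.3}$$

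the bracket is at least $t_k\lambda_k$. Maximizing over $d_k$, we get

$$E'-E_k\le\kappa_kF_k+\frac{(\mu_k-\lambda_k)^2}{4t_k\lambda_k}\|z_k\|^2\le\frac{\kappa_k}{t_k}E_k .$$

This proves (3.1). For nonincreasing $\mu_k$, (3.1) reads $E_{k+1}/t_{k+1}\le(1-1/t_{k+1})E_k/t_k$, which gives (3.2). ∎

## 4. Trajectories in the Plane

This section gives a partial converse to Lemma 2.2. Scalar sequences that satisfy slightly stronger inequalities come from an actual run in $R^2$. We write $\tilde O(k^\beta)$ for a quantity that is $O(k^{\beta+\epsilon})$ for every $\epsilon>0$.

**Theorem 4.1.** *Fix parameters $c_k\ge a$, a number $\eta\in(0,1/2]$ and an integer $m\ge1$. Let $r_k$ and $F_k$ be positive numbers defined for large $k$, and put $\delta_k=r_{k+1}-r_k$ and $u_k=F_k-F_{k+1}$. Assume that*

$$r_k=k^{\eta+o(1)},\quad F_k=k^{2\eta-1+o(1)},\quad \delta_k=\tilde O(k^{\eta-1}),\quad u_k=\tilde O(k^{2\eta-2}), \tag{4.1}$$

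*and that, for all large $k$,*

$$r_{k+m}\ge r_k, \tag{4.2}$$

$$u_k-\lambda_j\delta_j\delta_k\ge k^{5\eta/3-2}\quad\text{whenever }|j-k|\le2m, \tag{4.3}$$

$$\sum_{j=k}^{k+m-1}(F_j+\lambda_jr_j\delta_j)\le-k^{5\eta/3-1}. \tag{4.4}$$

*Then there are an admissible pair on $R^2$, with $h\in C^\infty$, $f$ Lipschitz and $\min f=0$, and a run of Algorithm 2.1 such that*

$$f(x_k)=F_k\ \text{ for large }k,\qquad \|x_k\|/r_k\to1,\qquad \operatorname{dist}(x_k,\arg\min f)\to\infty .$$

*Proof.* All indices are at least $K$, a sufficiently large integer, until the last paragraph.

*Step 1: the objective and the points.* Put $\nu=2(1-\eta)/\eta\ge2$ and

$$f(r,y)=\max_{0\le\sigma\le1}\{\nu\sigma^{\nu-1}y-(\nu-1)\sigma^\nu r\}.$$

This function is convex, Lipschitz, positively homogeneous and nonnegative. It is positive when $y>0$, and it equals $y^\nu/r^{\nu-1}$ when $0<y<r$. Define

$$\sigma_k=(F_k/r_k)^{1/\nu}=k^{-\eta/2+o(1)},\qquad y_k=r_k\sigma_k=k^{\eta/2+o(1)},\qquad x_k=(r_k,y_k).$$

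These points have the three asserted properties. It remains to find $h$. Guided by (2.1), put

$$p_k=\nabla f(x_k)=F_k\Big(-\frac{\nu-1}{r_k},\frac{\nu}{y_k}\Big),\qquad e_k=-p_{k+1}-\lambda_kd_k,$$

and define affine functions by

$$\ell_K=0,\qquad \ell_{k+1}(x)=\ell_k(x)+\Big\langle e_k,\,x-\frac{x_k+x_{k+1}}2\Big\rangle,\qquad L_k=\ell_{k+m}-\ell_k .$$

We shall verify the hypotheses of Lemma 2.3.

*Step 2: estimates.* By (4.1), the ratios of consecutive terms of $r_k$, $F_k$ and $y_k$ are $1+\tilde O(k^{-1})$. For $|j-k|\le2m$ it follows that

$$\begin{aligned}\langle p_{j+1},d_k\rangle&=F_k\Big[\nu\log\frac{y_{k+1}}{y_k}-(\nu-1)\log\frac{r_{k+1}}{r_k}+\tilde O(k^{-2})\Big]\\&=F_k\Big[\log\frac{F_{k+1}}{F_k}+\tilde O(k^{-2})\Big]=-u_k+\tilde O(k^{2\eta-3}).\end{aligned}$$

Since $y_{k+1}-y_k=\tilde O(k^{\eta/2-1})$, condition (4.3) gives

$$\langle e_j,d_k\rangle=u_k-\lambda_j\delta_j\delta_k+\tilde O(k^{\eta-2})>0\qquad(|j-k|\le2m). \tag{4.5}$$

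Similarly, $\langle p_{j+1},x_{j+1}\rangle=F_{j+1}$ and (4.4) give

$$L_k(0)=\sum_{j=k}^{k+m-1}(F_j+\lambda_jr_j\delta_j)+\tilde O(k^{\eta-1})\le-\tfrac12k^{5\eta/3-1}. \tag{4.6}$$

The first coordinate of $e_k$ is $\tilde O(k^{\eta-1})$, and the second is $-k^{3\eta/2-1+o(1)}$. Because $3/2<5/3$, on any bounded set we have $L_k\le-\frac14k^{5\eta/3-1}$ for large $k$. Summing along each residue class modulo $m$ shows that $\ell_k\to-\infty$ uniformly on bounded sets.

*Step 3: separation.* Put $G(i,j)=\ell_j(x_j)-\ell_i(x_j)$. The vector $x_j-(x_k+x_{k+1})/2$ equals $d_k/2+d_{k+1}+\dots+d_{j-1}$ if $j>k$. It equals $-(d_j+\dots+d_{k-1}+d_k/2)$ if $j\le k$. So for $|j-k|\le2m$, (4.5) shows that $\ell_{k+1}(x_j)-\ell_k(x_j)$ is positive if $j>k$ and negative if $j\le k$. Consequently $G(i,j)>0$ for $0<|i-j|\le m$, and

$$L_k(x_j)>0\quad(k+m\le j<k+2m),\qquad L_k(x_j)<0\quad(k-m<j\le k). \tag{4.7}$$

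To extend (4.7), write

$$L_k(x_j)=r_j(A_k-B_k\sigma_j)+L_k(0),$$

where $B_k>0$ and $L_k(0)<0$ by Step 2. Taking $j=k$ in (4.3) shows that $F_k$ decreases. With (4.2), this gives $\sigma_{j+m}\le\sigma_j$. Therefore

$$L_k(x_j)\ge0\ \Longrightarrow\ L_k(x_{j+m})\ge L_k(x_j).$$

Combining this implication with (4.7), we obtain

$$\inf_{j\ge k+m}L_k(x_j)>0,\qquad L_k(x_j)<0\quad\text{for all }K\le j\le k. \tag{4.8}$$

Now

$$G(i,j)=G(i+m,j)+L_i(x_j)\quad(i<j-m),\qquad G(i,j)=G(i-m,j)-L_{i-m}(x_j)\quad(i>j+m).$$

Induction on $|i-j|$ gives $G(i,j)>0$ for all $i\ne j$. Moreover $G(i,j)\ge L_i(x_j)$ for $j>i+m$, so (4.8) implies (2.3).

*Step 4: the run.* Take $h$ from Lemma 2.3 and put $g=f+h$. Then $\nabla h(x_{k+1})-\nabla h(x_k)=e_k$, which is (2.1) for $k\ge K$.

For $k=K-1,\dots,0$, choose $v\in\partial g(x_{k+1})$ and put $x_k=(I+c_k\nabla h)^{-1}(x_{k+1}+c_kv)$. This extends the run back to $k=0$ with the prescribed parameters. ∎

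## 5. Unbounded Parameters

We can now find the exact growth restriction under which the function values must converge to the minimum.

**Theorem 5.1.** *Let $\{b_k\}$ be nondecreasing, with $b_0\ge a>0$.*

1. *If $\sum_{k\ge1}1/(k\sqrt{b_k})=\infty$, then $f(x_k)\to\min f$ for every admissible pair, every $x_0$ and all parameters with $a\le c_k\le b_k$.*

2. *If the series converges, there are parameters with $a\le c_k\le b_k$ and $c_k\to\infty$, an admissible pair on $R^2$ with $h\in C^\infty$ and $f$ Lipschitz, and a starting point for which*
$$\lim_{k\to\infty}f(x_k)>\min f .$$

*Proof.* For part 1, take $\mu_k=(ab_k)^{-1/2}$. By (3.3), $1+\kappa_k\le\sqrt{b_k/a}$, so $t_k\le(k+1)\sqrt{b_k/a}$. Thus $\sum1/t_k=\infty$, and (3.2) gives $F_k\to0$.

For part 2, we first regularize $b_k$. For $k\ge1$ put

$$\omega_k=\frac1k\sum_{j=1}^k\Big(\frac1{\sqrt{b_j}}+\frac1{\log^2(j+1)}\Big),\qquad T_k=\sum_{j\ge k}\frac{\omega_j}{j}.$$

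Interchanging the sums shows that $T_1<\infty$, so $T_k\downarrow0$. The sequence $\omega_k$ is nonincreasing and $k\omega_k$ is increasing. Hence

$$T_k\ge k\omega_k\sum_{j\ge k}j^{-2}\ge\omega_k\ge\frac1{\sqrt{b_k}}+\frac1{\log^2(k+1)} .$$

It follows that $\omega_k$ and $T_k$ are both $k^{o(1)}$, and that

$$1-\frac1k\le\frac{\omega_{k+1}}{\omega_k}\le1,\qquad 1-\frac1k\le\frac{T_{k+1}}{T_k}\le1. \tag{5.1}$$

Fix $k_0$ with $T_{k_0}\le\min\{1,1/a\}$. Put $c_k=a$ for $k<k_0$, and for $k\ge k_0$ put

$$\lambda_k=\begin{cases}\omega_k^2,&k\text{ even},\\ T_k,&k\text{ odd}.\end{cases}$$

Then $a\le c_k\le b_k$ and $c_k\to\infty$. For $k\ge k_0$ define

$$\theta_k=\omega_k\sqrt{T_k},\qquad \rho_k=(k\theta_k)^{-1/2},\qquad \delta_k=(-1)^k\frac{\omega_k\rho_k}{\sqrt{\lambda_k}},\qquad r_k=\sum_{j=k_0}^{k-1}\delta_j .$$

Since $\omega_k/\sqrt{T_k}\le\sqrt{T_k}\to0$, we have

$$\delta_k+\delta_{k+1}=(1+o(1))\rho_k .$$

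This gives $r_k=k^{1/2+o(1)}$, and $r_{k+2}\ge r_k$ for large $k$. By (5.1), $\rho_j/\rho_k$ is bounded below by a positive constant for $k/2\le j\le k$. So there is $\chi>0$ with $r_k\ge\chi k\rho_k$ for large $k$.

The product $\lambda_k\delta_k$ equals $-\theta_k\rho_k$ for odd $k$ and is $o(\theta_k\rho_k)$ for even $k$. Therefore

$$\sum_{j=k}^{k+1}\lambda_jr_j\delta_j=-(1+o(1))\,r_k\theta_k\rho_k\le-\chi+o(1). \tag{5.2}$$

On the other hand,

$$\lambda_k\delta_k^2=\frac{\omega_k}{k\sqrt{T_k}}=\frac{T_k-T_{k+1}}{\sqrt{T_k}}\le2\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).$$

Thus $\lambda_k\delta_k^2=k^{-1+o(1)}$ is summable, and we may put

$$F_k=\frac\chi4+2\sum_{j\ge k}\lambda_j\delta_j^2 .$$

We apply Theorem 4.1 with $\eta=1/2$ and $m=2$. Conditions (4.1) and (4.2) follow from the estimates above, and (4.4) follows from (5.2).

For (4.3), let $|j-k|\le4$. If $j-k$ is odd, then $\delta_j\delta_k<0$. If it is even, then $\lambda_j\delta_j=(1+o(1))\lambda_k\delta_k$. In both cases, for large $k$,

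$$u_k-\lambda_j\delta_j\delta_k\ge\tfrac12\lambda_k\delta_k^2\ge k^{-7/6}.$$

The resulting run has $f(x_k)\to\chi/4>0=\min f$. ∎

The oscillation in part 2 is essential. If $c_k$ is nondecreasing, (3.2) with $\mu_k=\lambda_k$ gives $F_k=O(1/k)$, however fast $c_k$ grows.

## 6. Bounded Parameters

We now classify individual bounded sequences. For finitely many steps in a space of large dimension, interpolation is simpler than in Section 4.

**Lemma 6.1.** *Let $r_0,\dots,r_M$ be real, let $F_0,\dots,F_M\ge0$ and $D>0$, and put $\delta_k=r_{k+1}-r_k$. Suppose that*

$$\sum_{k=j}^{i-1}\big[F_j-F_{k+1}-\lambda_k\delta_k(r_{k+1}-r_j)\big]>0\qquad(0\le j<i\le M), \tag{6.1}$$

$$\sum_{k=0}^{i-1}\big[F_{k+1}+\lambda_k\delta_kr_{k+1}\big]<D\qquad(1\le i\le M). \tag{6.2}$$

*Then there are an admissible pair on $R^{M+2}$, with minimizer $x^*=0$ and $f(0)=0$, and a run such that $D_0=D$ and*

$$f(x_k)=F_k,\qquad r_k^2\le\|x_k\|^2\le r_k^2+1\qquad(0\le k\le M).$$

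*Proof.* Let $\mathbf e_0,\dots,\mathbf e_M$ be the standard basis of $R^{M+1}$. For $0<\epsilon\le1$ put $x_k=(r_k,\epsilon\mathbf e_k)$. These points are linearly independent. So for $\Gamma>0$ we can choose $p_0,\dots,p_M$ with

$$\langle p_i,x_j\rangle=F_j\quad(j\le i),\qquad\langle p_i,x_j\rangle=-\Gamma\quad(j>i).$$

The function $f=\max\{0,\langle p_0,\cdot\rangle,\dots,\langle p_M,\cdot\rangle\}$ satisfies $f(x_j)=F_j$ and $p_j\in\partial f(x_j)$. Put

$$\ell_0=-D,\qquad\ell_{k+1}(x)=\ell_k(x)-\langle p_{k+1}+\lambda_kd_k,\,x-x_{k+1}\rangle+\epsilon .$$

For $j<i$, the difference $\ell_j(x_j)-\ell_i(x_j)$ is the left side of (6.1) plus $O(\epsilon)$. Likewise, $\ell_i(0)+D$ is the left side of (6.2) plus $O(\epsilon)$. Neither error depends on $\Gamma$. Fix $\epsilon$ so small that all these differences are positive and all $\ell_i(0)$ are negative.

For $j>k$, the increment $\ell_{k+1}(x_j)-\ell_k(x_j)$ is $\epsilon$ if $j=k+1$, and is positive for large $\Gamma$ otherwise. Hence $\ell_j(x_j)>\ell_i(x_j)$ also for $j>i$.

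Finally, attach to the point $0$ a linear function $\ell_*$ with $\ell_*(x_j)<\ell_j(x_j)$ for all $j$. Lemma 2.3 gives $h$, and we put $g=f+h$. Then (2.1) holds for $k<M$, and $D_0=h(0)-\ell_0(0)=D$. ∎

We measure the initial error by $\Delta_0=F_0+D_0+\|x_0-x^*\|^2$.

**Theorem 6.2.** *For a sequence with $0<a\le c_k\le b<\infty$, the following are equivalent.*

1. *There is $C$ such that $\|x_k-x^*\|^2\le C\Delta_0$ for every dimension, admissible pair, minimizer $x^*$, starting point and $k$.*

2. *There is $C$ such that $f(x_k)-\min f\le C\Delta_0/(k+1)$ for all the same data.*

3. *There is a sequence $\{\hat c_k\}$ with*
$$\sum_{k\ge0}|\hat c_{k+1}-\hat c_k|+\sum_{k\ge0}\frac{(c_k-\hat c_k)^2}{k+1}<\infty. \tag{6.3}$$

*When these hold, every run on an admissible pair converges to a minimizer.*

*Proof.* We may project $\hat c_k$ onto $[a,b]$ and take reciprocals. So statement 3 is equivalent to the existence of $\mu_k\in[1/b,1/a]$ with

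$$\sum_k|\mu_{k+1}-\mu_k|+\sum_k\frac{(\lambda_k-\mu_k)^2}{k+1}<\infty. \tag{6.4}$$

*Sufficiency.* Since $t_k\ge k+1$, condition (6.4) makes the product of the factors in (3.1) finite. Thus $E_k\le CE_0$, which proves statements 1 and 2. Moreover, $E_k$ converges for each choice of minimizer.

Any two cluster points $x',x''$ are minimizers. Subtract the sequence $E_k$ formed with $x''$ from the one formed with $x'$. Along a subsequence tending to $x''$, the limit of this difference is at least $\|x'-x''\|^2/(2b)$. Along a subsequence tending to $x'$, it is at most $0$. Hence $x'=x''$.

*Necessity.* Suppose that no sequence satisfies (6.4). For every integer $R\ge2$ we construct a run and an index $M$ with

$$\Delta_0\le C,\qquad\|x_M-x^*\|\ge R/2,\qquad MF_M=R^2 .$$

This contradicts both 1 and 2. From here on, $C$ denotes constants that depend only on $a$.

*Step 1: an auxiliary problem.* Let

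$$J_N=\min_{\mu\in R^N}\Big\{\sum_{k=0}^{N-1}\frac{(\mu_k-\lambda_k)^2}{k+1}+\sum_{k=1}^{N-1}|\mu_k-\mu_{k-1}|\Big\}.$$

This is a total variation regression problem (compare [10]). By projection, its minimizer $\mu$ has entries in $[1/b,1/a]$. The values $J_N$ are unbounded, since otherwise a diagonal limit of minimizers would satisfy (6.4).

The optimality conditions give numbers $Z_0,\dots,Z_N\in[-1,1]$ with $Z_0=Z_N=0$ and

$$Z_k(\mu_k-\mu_{k-1})=|\mu_k-\mu_{k-1}|\quad(0<k<N),\qquad \zeta_k:=Z_{k+1}-Z_k=\frac{2(\mu_k-\lambda_k)}{k+1}\quad(k<N).$$

Set $\zeta_k=0$ for $k\ge N$, so that $|\zeta_k|\le C/(k+1)$ for all $k$. Put $S_i=\sum_{k<i}(k+1)\zeta_k^2$ and, for $i\le N$, $W_i=\sum_{0<k<i}|\mu_k-\mu_{k-1}|$. Then $J_N=S_N/4+W_N$, and summation by parts gives

$$\sum_{k<i}\lambda_k\zeta_k=\mu_{i-1}Z_i-W_i-\tfrac12S_i\qquad(1\le i\le N). \tag{6.5}$$

*Step 2: a maximal function.* Call an integer interval $[j,i)$ *short* if $0\le j<i\le2j+1$. Every singleton is short. Let $\zeta_k^*$ be the largest average of $|\zeta|$ over a short interval containing $k$. Two indices in one short interval differ by a factor of at most two, so $\zeta_k^*\le C/(k+1)$.

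The Hardy–Littlewood maximal operator is bounded on $\ell^2$ [9]. For each block $2^l\le k+1<2^{l+1}$, apply it to $\zeta$ restricted to the indices below $2i$ in that block and its two neighbours. Summing over the blocks gives $\sum_{k<i}(k+1)(\zeta_k^*)^2\le CS_{2i}$. Since $S_{2i}\le S_i+C$, we obtain

$$\sum_{k\ge0}\min\{k,i\}(\zeta_k^*)^2\le C(S_i+1). \tag{6.6}$$

*Step 3: the scalar data.* The numbers $\rho\in(0,1/2]$ and $N$ will be chosen in Step 4. Put $M=NR^2$ and

$$r_k=\sqrt{1+\rho Z_k}\quad(k\le N),\qquad r_k=1+\frac{R(k-N)}M\quad(N\le k\le M),$$

$$v_k=\rho\zeta_k^*+\frac RM,\qquad F_k=\frac{R^2}M+\frac5a\sum_{l=k}^{M-1}v_l^2 .$$

We have $|\delta_k|\le\rho|\zeta_k|$ for $k<N$, and $\delta_k=R/M$ for $N\le k<M$. So $v_k$ dominates the average of $|\delta|$ over each short interval in $[0,M)$ containing $k$.

To check (6.1), split $[j,i)$ at $j'=\max\{j,\lfloor i/2\rfloor\}$. Apply the Cauchy–Schwarz inequality to the first part, and use that the second part is short. This gives

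$$\Big(\sum_{k=j}^{j'-1}|\delta_k|\Big)^2\le\sum_{k=j}^{j'-1}(i-k)v_k^2,\qquad\Big(\sum_{k=j'}^{i-1}|\delta_k|\Big)^2\le2\sum_{k=j'}^{i-1}(i-k)v_k^2 .$$

Consequently,

$$\sum_{k=j}^{i-1}\lambda_k\delta_k(r_{k+1}-r_j)\le\frac1a\Big(\sum_{k=j}^{i-1}|\delta_k|\Big)^2<\frac5a\sum_{k=j}^{i-1}(i-k)v_k^2=\sum_{k=j}^{i-1}(F_j-F_{k+1}),$$

which is (6.1).

*Step 4: condition (6.2).* By (6.6),

$$\sum_{k<i}F_{k+1}\le C\rho^2(S_i+1)+CiR^2/M .$$

For $k<N$ we have $\delta_kr_{k+1}=(\rho\zeta_k+\delta_k^2)/2$. So by (6.5), for $i\le N$ the left side of (6.2) is at most

$$C+C\rho^2S_i-\frac\rho4S_i-\frac\rho2W_i\le C-\frac\rho2\Big(\frac{S_i}4+W_i\Big),$$

once $\rho$ is fixed small enough in terms of $a$.

For $N<i\le M$ we have $S_i=S_N$ and $\sum_{k=N}^{i-1}\lambda_k\delta_kr_{k+1}\le R(R+1)/a$. The left side of (6.2) is then at most $CR^2-\rho J_N/2$. Choose $N$ to make this negative. Then (6.2) holds with a constant $D$ depending only on $a$.

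Finally, $r_0=1$, $F_0\le C$, $r_M\ge R/2$ and $MF_M=R^2$. Lemma 6.1 gives the required run. ∎

## 7. Two Applications

### 7.1. Periodic Parameters

A bar denotes the average over one period.

**Theorem 7.1.** *Let $\{c_k\}$ be positive, periodic and nonconstant, and put $\Theta=(\bar c\,\bar\lambda)^{1/2}>1$.*

1. *Every run on an admissible pair satisfies $f(x_k)-\min f=O(k^{-1/\Theta})$ and $\|x_k\|^2=O(k^{1-1/\Theta})$.*

2. *There are $\alpha\in(0,1)$, an admissible pair on $R^2$ with $h\in C^\infty$ and $f$ Lipschitz, and a run for which $k^\alpha(f(x_k)-\min f)$ and $k^{\alpha-1}\|x_k\|^2$ have finite positive limits. If $c_k$ takes only two values, one can take $\alpha=1/\Theta$.*

*Proof.* Take $\mu_k=\mu=(\bar\lambda/\bar c)^{1/2}$. By (3.3), $t_k=\Theta k+O(1)$, and (3.2) gives part 1.

For part 2, let $m$ be the period and put

$$\xi_k=\frac{\mu c_k-1}{\Theta-1},\qquad q_k=\max_j\lambda_j\xi_j\xi_k,\qquad Q=\bar q>0 .$$

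Then $\bar\xi=1$ and $\overline{\lambda\xi}=-\mu$. Put $\eta=\mu/(Q+2\mu)$, $\alpha=1-2\eta$ and $\gamma=\eta/4$, so that $Q/\alpha=\mu/\eta$. For $k\ge1$ define

$$\delta_k=\xi_kk^{\eta-1}(1+k^{-\gamma}),\qquad u_k=k^{2\eta-2}\Big[q_k(1+2k^{-\gamma})+\frac{2Q\gamma}{\alpha}k^{-\gamma}\Big].$$

Let $r_k=\sum_{1\le j<k}\delta_j$ and $F_k=\sum_{j\ge k}u_j$. Summation by parts gives

$$r_k=\frac{k^\eta}{\eta}\Big(1+\frac43k^{-\gamma}+O(k^{-\eta})\Big),\qquad F_k=\frac\mu\eta k^{-\alpha}\big(1+2k^{-\gamma}+O(k^{-1})\big).$$

Thus (4.1) holds, and $r_{k+m}-r_k=(m+o(1))k^{\eta-1}$ gives (4.2). The left side of (4.3) is at least $(2Q\gamma/\alpha+o(1))k^{7\eta/4-2}$. The left side of (4.4) equals

$$\frac{m\mu}{\eta}\Big(2-\frac73+o(1)\Big)k^{7\eta/4-1}.$$

Since $7/4>5/3$, Theorem 4.1 applies.

Suppose now that $c_k$ takes two values. The two values of $\xi_k$ have opposite signs, because $\bar\xi>0>\overline{\lambda\xi}$. Hence $q_k=\lambda_k\xi_k^2$, which gives $Q=2\mu/(\Theta-1)$ and $\alpha=1/\Theta$. ∎

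### 7.2. Convergent Parameters

Let $c_k=c+(-1)^k\epsilon_k$ with $c>\epsilon_0$ and $\epsilon_k\downarrow0$. Condition (1.3) requires $\sum\epsilon_k<\infty$. In contrast, (6.3) holds exactly when

$$\sum_k\frac{\epsilon_k^2}{k+1}<\infty .$$

For sufficiency, take $\hat c_k=c$. For necessity, use

$$\epsilon_k\le|c_k-\hat c_k|+|\hat c_k-\hat c_{k+1}|+|\hat c_{k+1}-c_{k+1}|.$$

So if $\epsilon_k=(\log k)^{-\beta}$ for large $k$, the uniform bounds of Theorem 6.2 hold if and only if $\beta>1/2$. In particular, convergence of the parameters does not imply these bounds.

## 8. Conclusion

A positive lower bound on $c_k$ suffices for the classical proximal point algorithm. It does not suffice for the DC version, even when the objective is convex and $h$ is smooth. For admissible pairs we have found the exact monotone growth restriction that guarantees convergence of the values, and the exact class of bounded parameter sequences that give dimension-free bounds.

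Three questions are not settled here. The examples in Theorem 6.2 have growing dimension, so a weaker condition may suffice in a fixed dimension. For periodic sequences with three or more values, the exponents in Theorem 7.1 need not match. Finally, we impose no global Lipschitz bound on $\nabla h$, and such a bound may change the thresholds.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), arXiv:2109.13566.

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming*, **195** (2022), 553–603.

[3] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optimization*, **3** (1993), 538–543.

[4] P.L. Combettes and B.C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Analysis*, **78** (2013), 17–31.

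[5] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, Université de Grenoble, (2012).

[6] R.-A. Dragomir, A.B. Taylor, A. d'Aspremont and J. Bolte, Optimal complexity and certification of Bregman first-order methods, *Mathematical Programming*, **194** (2022), 41–83.

[7] O. Faust, H. Fawzi and J. Saunderson, A Bregman divergence view on the difference-of-convex algorithm, *Proceedings of AISTATS*, PMLR **206** (2023), 3427–3439.

[8] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control and Optimization*, **29** (1991), 403–419.

[9] G.H. Hardy and J.E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Mathematica*, **54** (1930), 81–116.

[10] E. Mammen and S. van de Geer, Locally adaptive regression splines, *Annals of Statistics*, **25** (1997), 387–413.

[11] Q.V. Nguyen, Variable quasi-Bregman monotone sequences, arXiv:1505.04460.

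[12] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control and Optimization*, **14** (1976), 877–898.

[13] T. Rotaru, P. Patrinos and F. Glineur, Improved convergence rates for the difference-of-convex algorithm, arXiv:2403.16864.

[14] W. Sun, R.J.B. Sampaio and M.A.B. Candido, Proximal point algorithm for minimization of DC function, *J. Computational Mathematics*, **21** (2003), 451–462.

[15] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, **161** (2017), 307–345.
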